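# Lifted Training from Imperfect Activations: Polynomial Time under Constant-Rate Erasures and a Statistical Query Lower Bound under Bit Flips

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lifted methods such as the lifted proximal operator machine (LPOM) rest on one observation: once the activations of a network are known, training splits into convex problems. We ask how well the activations must be known. Each example consists of an input, its label, and a report of the hidden activations of a target network, corrupted independently across neurons at a known rate. If each activation is kept with probability $p$ and erased otherwise, we train quantized networks of any depth, including ReLU networks with integer weights, in polynomial time for every fixed $p>0$. The distribution of the integer inputs is arbitrary, and no margin is assumed. If the activations of a binarized network are instead flipped at a fixed rate below $1/2$, we obtain a running time subexponential in the fan-in. Our main result is that statistical query algorithms, which include both of ours, cannot achieve polynomial time under flips. For binarized networks with $N$ neurons and skip connections, they need $2^{N^{\Omega(1)}}$ queries or precision $N^{-\Omega(\log N/\log\log N)}$, at every fixed positive flip rate. In this model, losing 99% of the activations leaves training tractable, while flipping 1% of them does not.

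**Index Terms**—Neural networks, lifted training, quantized networks, population recovery, statistical queries.

## 1 Introduction

Learning a neural network from inputs and labels is intractable under cryptographic assumptions, already for two layers of threshold units [7]. Lifted methods [1]–[4] treat the hidden activations as additional unknowns. In LPOM [1], the problem for the weights is convex once the activations are fixed, and it separates over the layers. Li et al. [1] attribute the good behavior of LPOM to this enlarged space. They leave skip connections and network quantization for later work.

With exactly correct activations, the benefit of lifting is a theorem. Every neuron can be fitted by linear programming, so networks of any depth are learnable in polynomial time [8]–[10]. However, a lifted method does not have exact activations. Neither does a learner that measures a physical network or reads an imperfect record of a computation. This raises the question: *how accurate must the activations be for depth to be harmless?*

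Noise in the output of a single threshold unit is known to be manageable [15]. The difficulty is that the inputs of the next unit are corrupted too. One can replace them by the predictions of the units already trained. But the mistakes of those units then act as adversarial noise, and the resulting error bound deteriorates by a polynomial factor at every layer.

We study the two basic kinds of independent corruption and find that they behave differently. Our contributions are as follows.

- We train quantized networks of any depth in polynomial time from any fixed positive fraction of their activations, sampled at random (Theorem 1).
- For binarized networks whose activations are flipped at a fixed rate below $1/2$, we give an algorithm that is subexponential in the fan-in (Theorem 2).
- For binarized networks with skip connections, we prove that no statistical query (SQ) algorithm learns from flipped activations in polynomial time (Theorem 3). The same construction rules out SQ algorithms for erasures that are polynomial in both the network size and $1/p$.

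Table 1 summarizes the results. Throughout, the corrupted activations are supplied as data. We do not claim that the iteration of LPOM produces them.

**TABLE 1.** Training under arbitrary input distributions. $R$ is the problem size divided by the target error, and $n$ is the fan-in.

| Hidden activations | Complexity | Source |
|---|---|---|
| Absent | Cryptographically hard | [7] |
| Exact | Polynomial | [9], [10] |
| Kept with probability $p$ | $R^{O(1/p)}$ | Theorem 1 |
| Binary, flipped at a fixed rate | $R^{O(1)}\exp(O(n^{1/3}\log^{2/3}R))$ | Theorem 2 |
| Binary, flipped, with skip connections | Superpolynomial for SQ algorithms | Theorem 3 |

## 2 Related Work

For fixed activations $X^i$ and $X^{i+1}$ of consecutive layers, LPOM updates the weights by solving

$$\min_W\ \mathbf 1^T\tilde g(WX^i)\mathbf 1-\langle X^{i+1},WX^i\rangle,$$

where $\tilde g$ is a primitive of the activation function. Other penalties and splittings appear in [2]–[4]. Zeng et al. [5] proved that block coordinate descent converges to critical points of lifted objectives. Akiyama [6] proved convergence to global minima, assuming in particular that the inputs are linearly independent.

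Our closest predecessors assume that intermediate values are supplied. Rivest and Sloan [13] learned Boolean circuits from a teacher who presents one gate at a time. Malach [8] and Joshi et al. [9] learned threshold computations from exact chains of thought. Magen, Joshi, and Vardi [10] treated ReLU networks with all activations observed. Theorem 1 needs only a random constant fraction of the activations. Daniely [12] studied auxiliary labels that form a hierarchy, and Joshi et al. [11] studied chains of thought produced by several different computations. In Theorem 3 there is one computation, and the corruption is independent noise.

Our algorithms combine two known ingredients. The first is the SQ learnability of halfspaces [14]–[16]. The second is population recovery, which Dvir et al. [17] introduced in connection with learning from restrictions. Moitra and Saks [18] solved its erasure version in polynomial time, and sharp bounds for erasures and flips are in [19], [20]. We include short proofs of the versions we need. The new step is to apply population recovery to the errors of a partially trained network, which stops those errors from compounding.

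Circuits that resist leakage of their wire values are studied in cryptography [21], [22]. Those constructions use fresh private randomness. Our networks are deterministic and their inputs are public, so such constructions do not apply directly. Our lower bound borrows additive sharing from that literature, along with hidden directions [23], the pairwise correlation method [24], and digit extraction [26]. Its new component is a recursion in which rare inputs conceal the computation performed on more frequent ones.

## 3 Training from Imperfect Activations

### 3.1 Networks and Reports

The input $x\in\mathbb Z^d$ has entries of absolute value at most $2^b$ and an arbitrary distribution. A *quantized network* has $N$ neurons, numbered in order of evaluation. Neuron $j$ has a known set of at most $n$ parents among the earlier neurons, and a value $a_j(x)\in\{0,1\}^B$. Each bit of $a_j$ is a linear threshold function of $x$, the bits of the parents, and the preceding bits of $a_j$. The label is $a_N$. The network is *binarized* if $B=1$. Taking all earlier neurons as parents allows arbitrary skip connections.

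This definition covers two common cases.

- For a non-decreasing activation with $B+1$ known values, bit $h$ records whether the activation exceeds the $h$-th smallest value. The activation is an affine function of these bits.
- For a ReLU with integer pre-activation $z<2^B$, use the binary digits $c_h$ of $\max(z,0)$, starting with the most significant. We have $c_h=1$ exactly when $z-\sum_{h'>h}2^{h'}c_{h'}\ge2^h$. If the weights are $b$-bit integers, then $B=O(N(b+\log(N+d)))$ suffices at any depth.

An example is a pair $(x,y)$, where $y=(y_1,\dots,y_N)$ is the *report*. The label is reported exactly. The other neurons are reported independently given $x$, in one of two ways.

- **Erasures.** With probability $p$ we have $y_j=a_j(x)$. Otherwise $y_j$ is marked as missing.
- **Flips**, for $B=1$. With probability $\eta$ we have $y_j=1-a_j(x)$. Otherwise $y_j=a_j(x)$.

An SQ algorithm with tolerance $\tau$ adaptively chooses functions $\varphi(x,y)\in[-1,1]$ and receives each expectation with an arbitrary error of at most $\tau$ [14]. A lifted method has this form if it computes the auxiliary variables sample by sample and updates the weights only from bounded averages known to precision $\tau$.

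### 3.2 Main Results

Let $0<\varepsilon,\delta\le1/2$ and $R=NBdb/\varepsilon$. We say that an algorithm *trains* the network if, with probability at least $1-\delta$, it returns a quantized network with the same parent sets whose feed-forward values satisfy

$$\Pr_x\big[\hat a_j(x)\ne a_j(x)\text{ for some }j\big]\le\varepsilon. \tag{1}$$

**Theorem 1.** *Fix a known rational $p\in(0,1]$. Under erasures, every quantized network can be trained with time and sample size $R^{O(1/p)}\log(1/\delta)$.*

**Theorem 2.** *Fix a known rational $\eta\in[0,1/2)$. Under flips, every binarized network can be trained with time and sample size*

$$R^{O(1)}\exp\!\big(O(n^{1/3}\log^{2/3}R)\big)\log(1/\delta),$$

*where the constants depend only on $\eta$.*

Both algorithms can be run as SQ algorithms. They make $R^{O(1)}$ queries, and $1/\tau$ obeys the stated time bound.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for infinitely many $N$. There is a finite family of binarized networks with $N$ neurons and skip connections, each with its own input distribution. They have $d,b\le N$ and integer weights of at most $N$ bits. Suppose that the reports have*

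- *flips with any $\eta\in[N^{-1/72},1/2]$, or*
- *erasures with any $p\le N^{-1/6}$.*

*Consider any randomized SQ algorithm that makes at most $2^{N^{1/8}}$ queries of tolerance $N^{-c\log N/\log\log N}$ and outputs a function $h(x)$. For some member of the family and some valid oracle, with probability at least $0.99$ the output satisfies*

$$\Pr_x[h(x)\ne a_N(x)]\ge0.49.$$

These networks compute at most $2^{\operatorname{poly}(N)}$ different functions. Hence polynomially many labels suffice for exhaustive search, and the obstacle in Theorem 3 is not a lack of information.

## 4 Solving the Layer Problems

We train the neurons in order. Each one is fitted only on the inputs for which all its parents are predicted correctly. We cannot recognize these inputs individually, but we can estimate averages over them.

### 4.1 Updating One Threshold Unit

The following is a version of the results of [15], [16] for measures that need not be normalized.

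**Lemma 1.** *Let $\nu$ be a nonnegative measure of mass at most one on vectors $u\in\mathbb Z^m$ with $\|u\|_\infty\le2^b$, where $m\ge2$. Suppose that some $w$ has $\langle w,u\rangle>0$ on the support of $\nu$. In polynomial time, one can find $\hat w$ with $\nu\{u:\langle\hat w,u\rangle\le0\}\le\epsilon$. The method uses $\operatorname{poly}(m,b)$ integrals of $[-1,1]$-valued functions against $\nu$, each known within $\tau=\epsilon/(100m^3)$.*

*Proof.* By Cramer's rule, the strictly feasible vectors in the unit ball include a ball of radius $2^{-\operatorname{poly}(m,b)}$. We maintain an ellipsoid $\{w_0+Av:\|v\|_2\le1\}$ that contains this small ball.

Let $V=\{u:\langle w_0,u\rangle\le0\}$. If the estimate of $\nu(V)$ is at most $3\epsilon/4$, return $w_0$. Otherwise $\nu(V)\ge\epsilon/2$. Put $\xi=A^Tu/\|A^Tu\|_2$ and estimate the coordinates of

$$g_0=\frac12\int_V\xi\,d\nu,\qquad g_h=\frac12\int_V(1+\xi_h)\,\xi\,d\nu,\quad h=1,\dots,m.$$

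If $w_0+Av$ is feasible, then $\langle\xi,v\rangle>0$ on $V$. Hence $\langle g_h,v\rangle\ge0$ for $h=0,\dots,m$. Moreover,

$$\sum_{h=1}^m(g_h-g_0)_h=\nu(V)/2\ge\epsilon/4,$$

so one of $g_0,\dots,g_m$ has norm at least $\epsilon/(8m)$.

The longest estimate $\hat g$ therefore has norm at least $\epsilon/(10m)$. Every feasible point of the ellipsoid satisfies

$$\langle\hat g,v\rangle\ge-\sqrt m\,\tau\ge-\|\hat g\|_2/(10m).$$

This is a valid cut for the shallow-cut ellipsoid method [25, Section 3.3]. That method works in polynomial precision and reduces the volume by a factor $1-1/\operatorname{poly}(m)$ per cut. So the procedure returns after $\operatorname{poly}(m,b)$ cuts. □

### 4.2 Filtering the Errors of Earlier Neurons

Fix an input and a neuron. Suppose that exactly $t$ of its parents are predicted wrongly. Let $K$ be the number of parents whose report is present and differs from the prediction. The law of $K$ depends only on $t$ and the number of parents. The next lemma is the population recovery estimate of [18]–[20].

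**Lemma 2.** *For $0<\gamma\le1/2$, there are real numbers $v_0,\dots,v_n$ such that*

$$\big|\mathbb E[v_K\mid t]-\mathbb 1\{t=0\}\big|\le\gamma\quad\text{for all }t. \tag{2}$$

*Under erasures, $\max_k|v_k|\le2\gamma^{-\max(3,1/p)}$. Under flips with fixed $\eta<1/2$,*

$$\max_k|v_k|\le\gamma^{-O(1)}\exp\!\big(O(n^{1/3}\log^{2/3}(1/\gamma))\big).$$

*Proof. Erasures.* We may assume $p\le1/3$, since a larger $p$ is handled by averaging over additional random erasures. Let $\lambda=p^{-1}\ln(1/\gamma)$, and let $v_k$ be the Taylor coefficients of

$$\Psi(\omega)=\frac{p}{p+(1-p)\omega}\left[1-\exp\left(-\lambda\Big(\frac{1+\omega}{1-\omega}-1+2p\Big)\right)\right].$$

The singularity at $-p/(1-p)$ is removable. In the unit disc, the bracket has modulus at most $1+e^\lambda$. On the unit circle, the first factor has modulus at most $p/(1-2p)\le1$. The maximum principle and Cauchy's estimate give $|v_k|\le2e^\lambda$.

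Here $K$ is binomial with parameters $t$ and $p$. Thus, for small $|\zeta|$,

$$\sum_{t\ge0}\mathbb E[v_K\mid t]\,\zeta^t=\frac{1}{1-(1-p)\zeta}\,\Psi\!\left(\frac{p\zeta}{1-(1-p)\zeta}\right)=1-\exp\left(-\frac{2\lambda p}{1-\zeta}\right).$$

The last exponential has modulus at most $e^{-\lambda p}=\gamma$ in the unit disc. So do all its Taylor coefficients, which proves (2).

*Flips.* Let $I_j$ indicate that the report of parent $j$ differs from its prediction. Set

$$\psi_j(\alpha)=1+(e^{\mathrm i\alpha}-1)\frac{I_j-\eta}{1-2\eta}.$$

Then $\mathbb E\prod_j\psi_j(\alpha)=e^{\mathrm it\alpha}$. With $c_\eta=\eta(1-\eta)/(1-2\eta)^2$, we also have

$$|\psi_j(\alpha)|^2=1+2c_\eta(1-\cos\alpha)\le e^{c_\eta\alpha^2}.$$

For $0<a\le1$, take the outer function $F$ on the unit disc whose boundary modulus is $\gamma^{1-\pi/a}$ on the arc $|\alpha|\le a$ and $\gamma$ elsewhere. The logarithm of this modulus has mean zero, so we can normalize $F(0)=1$. Define

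$$v_K=\operatorname{Re}\frac1{2\pi}\int_{-a}^aF(e^{\mathrm i\alpha})\prod_j\psi_j(\alpha)\,d\alpha.$$

The right side depends on the reports only through $K$. If the integral ran over the whole circle, its expectation would be $\mathbb 1\{t=0\}$. The omitted part has expectation of modulus at most $\gamma$, which gives (2). Finally, $|v_K|\le\gamma^{-\pi/a}e^{c_\eta na^2/2}$. Choose $a=\min\{1,(\ln(1/\gamma)/n)^{1/3}\}$. □

The constraints (2) are linear in $v$. So a filter with the smallest $\max_k|v_k|$ can be computed by linear programming.

### 4.3 Training the Whole Network

**Algorithm 1** Training from reports

> **for** $j=1$ to $N$ **do**
>
> 1. Let $\hat a_1,\dots,\hat a_{j-1}$ be the feed-forward values of the neurons trained so far.
> 2. For each bit of neuron $j$, run Lemma 1 with $\epsilon=\varepsilon/(NB)$, estimating its integrals by (3).
>
> **end for**

*Proof of Theorems 1 and 2.* Let $G_j$ be the set of inputs on which all parents of neuron $j$ are predicted correctly. Fix a bit of this neuron. Form the vector consisting of $1$, $x$, the predicted bits of the parents, and the true preceding bits of $a_j$. Let $u$ be this vector if the true bit is $1$, and its negative otherwise.

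Let $\nu$ be the law of $u$ restricted to $G_j$, without normalization. On $G_j$, the vector contains the true arguments of a threshold function. The domain is finite, so a small shift of the threshold makes the separation strict. Thus Lemma 1 applies.

Each integral it requests has the form $\mathbb E[\mathbb 1_{G_j}(x)\varphi(x,a_j)]$ for a known function $\varphi$ with $|\varphi|\le1$. We first construct an unbiased estimate $\tilde\varphi$ of $\varphi(x,a_j)$ from $y_j$.

- Under erasures, take $\varphi(x,y_j)/p$ if $y_j$ is present, and zero otherwise.
- Under flips, take $[(1-\eta)\varphi(x,y_j)-\eta\varphi(x,1-y_j)]/(1-2\eta)$.
- For the label, take $\varphi(x,y_N)$.

Given $x$, the variables $K$ and $\tilde\varphi$ are independent. Lemma 2 with $\gamma=\tau/2$ therefore gives

$$\big|\mathbb E[v_K\tilde\varphi]-\mathbb E[\mathbb 1_{G_j}\varphi]\big|\le\tau/2. \tag{3}$$

Both $1/\tau$ and the total number of integrals are $R^{O(1)}$. We estimate each $\mathbb E[v_K\tilde\varphi]$ within $\tau/2$ from fresh examples. Hoeffding's inequality and Lemma 2 give the stated costs. Alternatively, each estimate is one rescaled statistical query.

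Suppose that the trained network makes a mistake on $x$, and consider its first wrong bit. The parents of that neuron and its preceding bits are correct. Hence $x$ belongs to the event whose mass Lemma 1 bounded by $\varepsilon/(NB)$. Summing over all bits proves (1). □

## 5 A Lower Bound for Flipped Activations

The hard networks depend on the input through one hidden linear form $z$. Its coarse value will be called the *location*. A neuron that fires only on a short interval of $z$ has reports that correlate with the location, and this reveals the linear form.

We cancel that correlation with an earlier block of neurons, which is active on a much smaller fraction of the inputs and switches on many such neurons at once. The earlier block has the same weakness on a smaller scale, so we repeat the construction.

Let $r$ be a sufficiently large integer, and put

$$D=(2r+1)^r,\quad M=D^6,\quad T=D^8,\quad k=D^{10},\quad q=D^{31},\quad N=D^{72}.$$

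Theorem 3 then assumes that $1/D\le\eta\le1/2$ or $p\le D^{-12}$. Let $I$ be the set of $M$ consecutive integers centered at $(k-1)/2$. Its elements are the locations. For $u\in\mathbb Z_q=\{0,\dots,q-1\}$, let $i(u)$ be the element of $I$ congruent to $u$ modulo $M$.

### 5.1 The Network

A *slot* is a group of $q$ neurons indexed by $\mathbb Z_q$. It is *empty* if all of them are off. It *holds* $u$ if neuron $u$ alone is on.

A *cell* consists of two slots and $q^2$ product neurons. Product neuron $(u_1,u_2)$ is the AND of neuron $u_1$ in the first slot and neuron $u_2$ in the second. A cell *represents* $u$ if its slots hold values whose sum is $u$ modulo $q$. A cell with two empty slots represents the empty slot.

There are blocks numbered $r,r-1,\dots,0$, evaluated in this order. Block $0$ is a single slot. Its neuron $1$ is evaluated last and is the label. For $\ell\ge1$, block $\ell$ has two parts:

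- a *header* of $T$ slots;
- a *body* of $r$ copies, where each copy has one cell for every slot of block $\ell-1$, including the slots inside its cells.

The number of slots in block $\ell$ satisfies $F_\ell=T+2rF_{\ell-1}$ with $F_0=1$. So $F_\ell\le T(2r+1)^\ell\le D^9$. There are at most $(r+1)D^9q^2\le N$ neurons. We pad the network to exactly $N$ neurons with neurons that are always off.

A *state* of a block specifies the contents of its slots. We define valid states recursively.

- Block $0$ is valid if it holds $0$ or $1$.
- A body in block $\ell$ is valid if some nonempty set of its copies all represent the same valid state of block $\ell-1$, cell by cell, and its other copies are empty.
- A state of block $\ell\ge1$ is valid if its body is valid. Its header is arbitrary.

A valid state $s$ of block $\ell$ determines a pattern $A(s)$ on the whole network. The blocks above $\ell$ are off, block $\ell$ is in state $s$, and each lower block is in the state represented by the block above it.

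An *entry state at location $i$* is a valid state of some block $\ell\ge1$ in which exactly one header slot is nonempty, and that slot holds a value $u$ with $i(u)=i$.

We encode entry states by integers. Put

$$W_0=(q+1)^{D^9},\qquad W=rTq\,W_0,\qquad Q=D^rW.$$

Number all header neurons of the network by $0,\dots,rTq-1$. If header neuron number $g$ has index $u$ in its slot, give it the offset $o_g=i(u)Q+gW_0$. Give neuron $u$ of the $j$-th body slot of a block the weight $(u+1)(q+1)^{j-1}$.

For an entry state $s$, let $z(s)$ be the offset of its active header neuron plus the weights of its active body slot neurons. The map $s\mapsto z(s)$ is injective, and

$$z(s)\in[iQ,\ iQ+W)\quad\text{if }s\text{ is at location }i. \tag{4}$$

**Lemma 3.** *There is a binarized network with inputs $z$ and $z^2$ that produces the pattern $A(s)$ whenever $z=z(s)$ for an entry state $s$. Its weights are integers of $O(\log Q)$ bits.*

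*Proof.* Within a block, evaluate the header first, then the body slot neurons in decreasing order of weight, then the product neurons. Neuron $u$ of a slot in block $\ell$ follows the first applicable rule.

1. It is on if a product neuron $(u_1,u_2)$ with $u_1+u_2=u$ is on in a cell of block $\ell+1$ assigned to this slot.
2. It is off if a header neuron of a block above $\ell$ is on.
3. It is on exactly when the expression $\Gamma$ below is nonnegative.

In block $0$, take $\Gamma=-1$. For header neuron $g$, take $\Gamma=(z-o_g)(o_g+W_0-1-z)$. For a body slot neuron of weight $\omega$, take

$$\Gamma=z-\sum_go_ga_g-\sum_{g'}\omega_{g'}a_{g'}-\omega+kQ\Big(\sum_ga_g-1\Big).$$

Here $g$ ranges over the header of the same block, and $g'$ over its earlier body slot neurons.

Choose an integer $H$ of $O(\log Q)$ bits that exceeds $|\Gamma|$ for all $0\le z\le kQ$ and all binary values of the earlier neurons. Add to $\Gamma$ the neurons of rule 2 with coefficient $-H$, and those of rule 1 with coefficient $(N+1)H$. Thresholding this sum at zero implements all three rules.

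Let $s$ be an entry state of block $\ell$. The intervals $[o_g,o_g+W_0)$ are disjoint. By induction in the order of evaluation, every block above $\ell$ has an empty header, and the last term of $\Gamma$ keeps its body empty.

In block $\ell$, exactly the header neuron specified by $s$ fires. The body then performs the greedy expansion of $z-o_g$ in base $q+1$, which recovers the body of $s$. In all lower blocks, the condition of rule 2 holds. Their slots are therefore set by rule 1 alone, as $A(s)$ requires. □

### 5.2 Hiding the Location

For a signed measure on a finite set, write $\|\cdot\|$ for the sum of the absolute masses. This norm is multiplicative under products. For a signed measure $\nu$ on valid states, define

$$\Lambda\nu=\sum_s\nu(s)\cdot\big(\text{law of the report of }A(s)\big).$$

Then $\|\Lambda\nu\|\le\|\nu\|$. This definition also applies to valid states that are not entry states.

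We use only one property of the corruption. Consider a group of hidden neurons containing $m\ge D^{25}$ disjoint sets of at most three neurons each. Let $O$ be the law of its report when all its neurons are off. Let $U$ be the law when one uniformly chosen set is on. Then

$$\|U-O\|\le D^{-11}. \tag{5}$$

Under flips, the likelihood ratios of the $m$ alternatives are independent under $O$. Each has mean one and second moment at most $\eta^{-3}$. Hence $\|U-O\|\le(\eta^{-3}/m)^{1/2}$, which gives (5). Under erasures, $\|U-O\|\le6p$, which also gives (5).

Put $\theta=D^{-2}$. Let $e_\varnothing$ be the point mass at the empty header. Let $e_i$ be the uniform law on headers with exactly one nonempty slot, holding some $u$ with $i(u)=i$.

The next lemma gives two ways to imitate reports with signed measures. Part (a) imitates the effect of one header neuron using very little mass. Part (b) imitates an empty body using nonempty bodies.

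**Lemma 4.** *Let $1\le\ell\le r$.*

*(a) For each $i\in I$, there is a signed measure $\mu_i$ on headers with total mass zero and $\|\mu_i\|\le r2^{r+1}/T$. For every signed measure $w$ on valid bodies of block $\ell$, it satisfies*

$$\big\|\Lambda\big((e_i-e_\varnothing-\mu_i)\otimes w\big)\big\|\le(2\theta)^r\|w\|.$$

*(b) For each valid state $s$ of block $\ell-1$, there is a signed measure $\kappa_s$ on valid bodies of block $\ell$ with total mass one and $\|\kappa_s\|\le2^r$. Writing $\delta_s$ for the point mass at $s$, it satisfies*

$$\|\Lambda(e_\varnothing\otimes\kappa_s)-\Lambda\delta_s\|\le\theta^r.$$

*Proof.* (a) Let $h_\lambda$ be the law of a header whose slots are independently nonempty with probability $\lambda$. A nonempty slot holds a uniform value among the $q/M=D^{25}$ values with $i(u)=i$. By (5), the report of this header has law

$$(O+\lambda\Delta)^{\otimes T}=\sum_{a=0}^T\lambda^aE_a,\qquad \|\Delta\|\le D^{-11},\qquad \|E_a\|\le\binom Ta\|\Delta\|^a\le\frac{\theta^a}{a!}.$$

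The signed measure $e_i-e_\varnothing$ has report measure $E_1/T$. Define

$$\mu_i=\frac rT\sum_{j=1}^r\frac{(-1)^{j+1}}j\binom rj\,(h_{j/r}-h_0).$$

It has the stated mass and norm, and its report measure is

$$\frac1T\sum_{a\ge1}E_a\sum_{j=1}^r(-1)^{j+1}\binom rj(j/r)^{a-1}.$$

An $r$-th finite difference annihilates polynomials of degree less than $r$. So the inner sum is $1$ for $a=1$ and $0$ for $2\le a\le r$. For $a>r$, its absolute value is at most $2^r$. The distance from $E_1/T$ is thus at most $2^r\sum_{a>r}\theta^a/a!\le(2\theta)^r$. The rest of the pattern depends only on the body, so (a) follows.

(b) Encode $s$ in one copy as follows. For every nonempty slot of $s$, choose independently and uniformly one of the $q$ pairs that represent its value. These $q$ alternatives activate disjoint triples of neurons in the corresponding cell.

Let $C_s$ be the law of the report of this copy, and let $O'$ be the law for an empty copy. Summing (5) over at most $D^9$ cells gives $\|C_s-O'\|\le\theta$.

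For $J\subseteq\{1,\dots,r\}$, let $B_{s,J}$ be the law of a body in which the copies in $J$ are independent encodings of $s$ and the others are empty. Set

$$\kappa_s=\sum_{J\ne\varnothing}(-1)^{|J|+1}B_{s,J}.$$

It has mass one and norm at most $2^r$. The report measure of $B_{s,\varnothing}-\kappa_s$ is $(O'-C_s)^{\otimes r}$, whose norm is at most $\theta^r$. Outside this body, all the patterns involved agree with $A(s)$. This proves (b). □

We now turn these signed measures into probability distributions.

**Lemma 5.** *There are probability distributions $P_i$ on the entry states at location $i$, and a single probability distribution $Y$ on reports, such that*

$$\|\Lambda P_i-Y\|\le3D^{-r}\quad\text{for all }i\in I. \tag{6}$$

*Under $Y$, each value of the label has probability at least $1/2-1/D$.*

*Proof.* Let $\beta_1$ be a probability distribution on valid bodies of block $1$ that represents $0$ and $1$ equally often. Let $\pi_{1,i}=0$. Define recursively

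$$w_{\ell,i}=\beta_\ell+\pi_{\ell,i},\qquad\sigma_{\ell,i}=\mu_i\otimes w_{\ell,i}\qquad(\ell\le r),$$

$$\pi_{\ell+1,i}=-\sum_s\sigma_{\ell,i}(s)\,\kappa_s,\qquad\beta_{\ell+1}=\sum_{i\in I}|\pi_{\ell+1,i}|\qquad(\ell<r).$$

Every $w_{\ell,i}$ is nonnegative. Every $\pi_{\ell,i}$ has total mass zero, because $\mu_i$ has mass zero and each $\kappa_s$ has mass one. So $w_{\ell,i}$ has mass $m_\ell=\|\beta_\ell\|$, independently of $i$.

For large $r$ we have $r2^{2r+1}\le D$. Lemma 4 then gives

$$\|\sigma_{\ell,i}\|\le\frac{m_\ell}D,\qquad m_{\ell+1}\le\frac{M\,r2^{2r+1}}T\,m_\ell\le\frac{m_\ell}D.$$

Hence $m_\ell\le D^{1-\ell}$, and $Z=\sum_{\ell=1}^rm_\ell$ lies in $[1,1+2/D]$. Put

$$P_i=\frac1Z\sum_{\ell=1}^re_i\otimes w_{\ell,i},\qquad Y=\frac1Z\sum_{\ell=1}^r\Lambda(e_\varnothing\otimes\beta_\ell).$$

Both are probability distributions. The term $\ell=1$ gives each label probability at least $1/(2Z)\ge1/2-1/D$ under $Y$. Finally,

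$$\begin{aligned}Z(\Lambda P_i-Y)={}&\sum_{\ell=1}^r\Lambda\big((e_i-e_\varnothing-\mu_i)\otimes w_{\ell,i}\big)\\&+\sum_{\ell=1}^{r-1}\Big[\Lambda\sigma_{\ell,i}+\Lambda(e_\varnothing\otimes\pi_{\ell+1,i})\Big]+\Lambda\sigma_{r,i}.\end{aligned}$$

By Lemma 4, the two sums have norms at most $Z(2\theta)^r$ and $Z\theta^r$. The last term has norm at most $D^{-r}$. Since $2\theta\le1/D$, we obtain (6). □

### 5.3 Hiding the Linear Form

*Proof of Theorem 3.* We proceed in four steps.

**Step 1: The family.** Let $x\in\{0,\dots,Q-1\}^{2k}$. For each $S\subseteq\{1,\dots,2k\}$ of size $k$, put $z_S(x)=\sum_{j\in S}x_j$. The network input consists of $x$ and all products $x_jx_{j'}$, and we identify it with $x$. Both $z_S$ and $z_S^2$ are linear in this input. So Lemma 3 gives one binarized network for every $S$. Since $\log Q=O(D^9\log D)$, the dimension and all bit lengths are at most $N$.

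Define $\rho(z(s))=QP_i(s)$ for each entry state $s$ at location $i$, and let $\rho$ vanish elsewhere. The input distribution for $S$ has density proportional to $\rho(z_S(x))$ with respect to the uniform distribution. Let $\mathcal D_S$ be the resulting law of $(x,y)$. Let $\mathcal D_0$ be the law under which $x$ is uniform and $y\sim Y$ is independent of $x$.

**Step 2: Making the report independent of the location.** Let $P_i(s,y)$ be the joint law of $s\sim P_i$ and the report of $A(s)$. By (6) and a maximal coupling, there is a joint law $\tilde P_i(s,y)$ with marginals $P_i$ and $Y$ whose distance from it in $\|\cdot\|$ is at most $3D^{-r}$.

For $y$ in the support of $Y$, put $\tilde\rho(z(s),y)=Q\tilde P_i(s\mid y)$, and let $\tilde\rho$ vanish elsewhere. Set

$$f_S(x,y)=\tilde\rho(z_S(x),y).$$

By (4), for each $y$ the function $\tilde\rho(\cdot,y)$ is supported on the intervals $[iQ,iQ+W)$ with $i\in I$. It sums to $Q$ on each of them.

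Fix $j\in S$ and let $z'=z_S-x_j$. Averaging over $x_j$ alone gives

$$\mathbb E_{x_j}f_S=\frac1Q\sum_{z'\le z<z'+Q}\tilde\rho(z,y).$$

This window meets at most two of the intervals, so the average lies in $[0,2]$. It equals $1$ whenever $z'\bmod Q\ge W$ and $\lfloor z'/Q\rfloor+1\in I$.

Under $\mathcal D_0$, the residue $z'\bmod Q$ is uniform. Also, $z'/Q$ is a sum of $k-1$ independent variables in $[0,1]$, and its mean is within $1$ of the center of $I$. By Hoeffding's inequality,

$$\Pr_{\mathcal D_0}\big[\mathbb E_{x_j}f_S\ne1\big]\le\frac WQ+2e^{-M^2/(8k)}\le2D^{-r}=:\gamma. \tag{7}$$

In particular, the total mass of the measure $f_S\mathcal D_0$ is within $\gamma$ of one. This mass is also the normalizing constant in Step 1, because $\tilde P_i$ has first marginal $P_i$.

Apply the same window average to $Q\sum_y|P_i(s,y)-\tilde P_i(s,y)|$, viewed as a function of $z(s)$. It shows that the unnormalized version of $\mathcal D_S$ is within $6D^{-r}$ of $f_S\mathcal D_0$. Therefore

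$$\|\mathcal D_S-f_S\mathcal D_0\|\le8D^{-r}. \tag{8}$$

**Step 3: Correlations.** Inner products are now taken in $L^2(\mathcal D_0)$. Since $0\le f_S\le Q$ and $\mathbb Ef_S\le2$,

$$\langle f_S-1,f_S-1\rangle\le3Q. \tag{9}$$

For $S\ne S'$, choose $j\in S\setminus S'$ and $j'\in S'\setminus S$. The function $f_{S'}$ does not depend on $x_j$, and $f_S$ does not depend on $x_{j'}$. Hence (7) gives

$$|\langle f_S-1,f_{S'}-1\rangle|=\Big|\mathbb E\big[(\mathbb E_{x_j}f_S-1)(\mathbb E_{x_{j'}}f_{S'}-1)\big]\Big|\le\gamma. \tag{10}$$

**Step 4: Counting queries.** Let $\tau=D^{-r/3}$. Say that a query $\varphi$ *detects* $S$ if its expectations under $\mathcal D_S$ and $\mathcal D_0$ differ by more than $\tau$. By (8), this implies $|\langle\varphi,f_S-1\rangle|\ge\tau/2$.

Suppose that $\varphi$ detects $L$ sets. Sum the corresponding functions $f_S-1$ with the signs of these inner products. The Cauchy–Schwarz inequality, (9), and (10) give

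$$L^2\tau^2/4\le3LQ+L^2\gamma.$$

Since $\gamma\le\tau^2/8$, we get $L\le24Q/\tau^2\le2^{k/4}$. The last inequality holds for large $r$ because $k=D^{10}$ and $\log Q=O(D^9\log D)$.

Let the oracle return the expectation under $\mathcal D_0$ whenever that answer is within $\tau$ of the truth, and the true expectation otherwise. Fix the random bits of the algorithm, and consider the run in which every answer comes from $\mathcal D_0$. This run makes at most $2^{N^{1/8}}=2^{D^9}$ queries and outputs some $h$. Append the query $\mathbb 1\{h(x)\ne y_N\}$.

There are $\binom{2k}k\ge2^k$ choices of $S$. So all these queries together detect less than $1\%$ of them. For every other $S$, the actual run coincides with the one considered. Under $\mathcal D_0$ the label is independent of $x$, so Lemma 5 gives

$$\Pr_{\mathcal D_S}[h(x)\ne y_N]\ge\frac12-\frac1D-\tau\ge0.49.$$

Averaging over the random bits yields an $S$ for which this happens with probability at least $0.99$.

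Finally, $\tau=N^{-r/216}$ and $\log N=72r\log(2r+1)$. Hence $\tau\le N^{-c\log N/\log\log N}$ for an absolute constant $c>0$, and the oracle is valid for the tolerance in the theorem. □

## 6 Conclusion

The computational benefit of knowing the activations depends on how that knowledge is corrupted. Random erasures at any fixed rate below one preserve polynomial-time training of quantized networks at every depth. Random flips at any fixed rate between zero and one half do not, for SQ algorithms on binarized networks with skip connections.

Several questions remain open. Under flips, there is a gap between our quasi-polynomial lower bound and our subexponential upper bound. The lower bound does not cover strictly layered networks or algorithms outside the SQ model. Under erasures, we do not know whether the exponent $O(1/p)$ is optimal.
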